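\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{Secure Aggregation with an Oblivious Server\\ That May Discard Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In secure aggregation with an oblivious server, $K$ users upload once, the server replies once, and the users recover a sum of their inputs while the server learns nothing. Sun showed that if the sum must include every user who has not dropped out, each user needs $K$ key symbols per input symbol. We study how far this rate falls when at most $D$ users drop and the server may deliver the sum of any $M$ or more surviving inputs. Put $g=\lfloor (K-M)/D\rfloor$. Grouping the users achieves key rate $D+\min\{M,1+\lceil M/g\rceil\}$ over every finite field. When the field characteristic $p$ exceeds $(M+D)^{(M+D)/2}$, we prove that this is optimal and find the entire rate region, using Tverberg's theorem. Small characteristic can do better: for $p=2$ and even $M$, rate $D+2$ is achievable if and only if a binary linear code of length $K$, dimension $D+1$ and distance at least $M$ exists. Finally, put $\epsilon=(K-M)/(K-1)$. Over every finite field the key rate is at least $1+\theta D/\epsilon$, where $\theta\ge 1/2$, and $\theta\to1$ as $\epsilon\to0$ or $p\to\infty$, uniformly in the other parameters. The constant $1/2$ is best possible, and grouping needs at most $2+D/\epsilon$ when $D$ divides $K-M$.
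\end{abstract}

\section{Introduction}
Secure aggregation \cite{bonawitz,zhaosun} computes the sum of the users' updates in federated learning without exposing the individual updates. In Sun's oblivious server model \cite{sun}, the sum is delivered to the users and is itself hidden from the server. Without dropouts, a key of $2$ symbols per input symbol suffices at each user. With dropouts, the optimal key has $K$ symbols, where $K$ is the number of users, and one possible dropout already forces this size. The reason is that a user must be ready to decode every sum that omits one other user, and these sums together determine all inputs.

This argument relies on the demand that every surviving input be counted. Federated learning systems usually ask for less: they recruit more users than they need and are content once enough updates are included \cite{scale}. We therefore let the server discard some surviving inputs. At most $D$ users drop, and the sum must contain at least $M$ inputs. The communication pattern and the perfect security of \cite{sun} are kept.

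A simple protocol exploits this freedom. Divide the users into groups, and give each user its own mask and the total mask of every group. The server adds the masked inputs of the groups in which nobody dropped. For $K=1000$, $D=5$ and $M=900$, groups of $20$ reduce the key from $1000$ symbols to $51$.

Grouping is not always the best choice. Take $K=7$, $D=2$, $M=4$, and identify the users with the points of the Fano plane. Any two dropped users lie on a line, and the server may add the four inputs outside that line. In characteristic $2$ the seven possible sums span only three dimensions, so $4$ key symbols suffice. In characteristic above $216$, we will see that every scheme needs $6$.

Our main contribution is a set of converses that explain these two examples. In large characteristic, grouping attains the whole optimal rate region, for all $K,D,M$. Over an arbitrary finite field, when $D$ divides $K-M$, no scheme saves more than about half of the key. In that case the relative saving also vanishes, up to one symbol, as the missing fraction of the inputs tends to zero or the characteristic tends to infinity.

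Several ingredients come from earlier work. The reduction of the key rate to a rank follows the converse of \cite{sun} and a remark on dropout patterns made there. Our task is to minimize that rank over all ways of choosing the sums. Groups of users who participate together were used by So et al.\ \cite{so} to limit leakage across training rounds, and blocks of users were used for fault tolerance by Chan, Shi and Song \cite{chan}. The necessity of groups in \cite{so} is derived from a privacy definition phrased in terms of disjoint sets of users, and no such condition is imposed here. The dropout-tolerant schemes of \cite{zhaosun,light,li,zhu} use a further upload to remove the masks, while in user selection \cite{selection} the summed set is known before the upload. The combinatorial objects that arise are covering designs \cite{gkp}, for which one traditionally minimizes the number of blocks. We are not aware of an earlier determination of the minimum rank in Lemma~\ref{lem:real}.

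\section{Problem Statement}\label{sec:model}
Fix integers $D\ge1$ and $2\le M\le K-D$, and a field $\mathbb{F}_q$ of characteristic $p$. User $k\in[K]=\{1,\dots,K\}$ has an input $W_k\in\mathbb{F}_q^L$ and a key $Z_k$ of $L_Z$ symbols. The keys are functions of a source key $Z_\Sigma$ of $L_{Z_\Sigma}$ symbols. The inputs are uniform, mutually independent, and independent of $Z_\Sigma$. Write $W=(W_k)_{k\in[K]}$. Entropy is in $q$-ary units unless stated otherwise.

User $k$ uploads $X_k$, a function of $(W_k,Z_k)$ with $L_X$ symbols. Write $X=(X_k)_{k\in[K]}$. The uploads of a set $\cU$ of survivors arrive, where $\cU\subseteq[K]$ is arbitrary subject to $|\cU|\ge K-D$. A scheme includes a \emph{selection rule}, which assigns to each such $\cU$ a set
\[
\cV(\cU)\subseteq\cU,\qquad |\cV(\cU)|\ge M .
\]
The server announces $\cU$, which is not charged, as in \cite{sun}. It sends each $k\in\cU$ a reply $Y_k^{\cU}$, a function of $(X_u)_{u\in\cU}$ with $L_Y$ symbols. For all $\cU$ and all $k\in\cU$, including the survivors whose inputs are discarded, we require
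\begin{align}
\text{[Correctness]}\quad & H\Big(\sum_{u\in\cV(\cU)}W_u\,\Big|\,Y_k^{\cU},W_k,Z_k\Big)=0,\label{corr}\\
\text{[Server Security]}\quad & I(W;X)=0,\label{server}\\
\text{[User Security]}\quad & I\Big(W;Y_k^{\cU}\,\Big|\sum_{u\in\cV(\cU)}W_u,W_k,Z_k\Big)=0.\label{user}
\end{align}
Keys and messages need not be linear. The rates $R_X,R_Y,R_Z,R_{Z_\Sigma}$ are the corresponding lengths divided by $L$. A tuple is achievable if some scheme has rates no larger. We denote the closure of the achievable tuples by $\mathcal{R}^*$, and the least $R_Z$ in $\mathcal{R}^*$ by $R_Z^*$.

\section{Results}
For integers $g\ge1$, define
\[
\kappa(g)=D+\min\big\{M,\,1+\lceil M/g\rceil\big\},\qquad
g^*=\Big\lfloor\frac{K-M}{D}\Big\rfloor,\qquad \kappa^*=\kappa(g^*).
\]

\begin{theorem}\label{thm:region}
Over every finite field,
\begin{equation}\label{region}
\mathcal{R}^*\supseteq\bigcup_{g=1}^{g^*}\big\{R_X\ge1,\ R_Y\ge1,\ R_Z\ge\kappa(g),\ R_{Z_\Sigma}\ge M+gD\big\},
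\end{equation}
with equality if $p>(M+D)^{(M+D)/2}$. Also, over every finite field,
\begin{equation}\label{sandwich}
\kappa^*-\Big\lfloor\frac{\kappa^*}{2}\log_p\kappa^*\Big\rfloor\le R_Z^*\le\kappa^*.
\end{equation}
In particular, $R_Z^*=\kappa^*$ if $p>(\kappa^*)^{\kappa^*/2}$.
\end{theorem}

Here $g$ is the group size. The dropouts can spoil $D$ groups, so $M+gD$ users must be masked. Larger groups thus shorten the individual keys and lengthen the source key, a tradeoff that is absent from \cite{sun}. When $M=K-D$, we get $\kappa^*=K$, the rate of \cite{sun}. In the example with $1000$ users, (\ref{sandwich}) gives $49\le R_Z^*\le51$ for all $p>2^{60}$.

Some condition on $p$ is necessary, as the next theorem shows.

\begin{theorem}\label{thm:binary}
Over every finite field, $R_Z^*\ge D+2$. If $p=2$ and $M$ is even, equality holds if and only if there is a binary linear code of length $K$, dimension $D+1$ and minimum distance at least $M$.
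\end{theorem}

The idea is that $D$ dropouts impose $D$ linear constraints, so some nonzero codeword avoids them. In characteristic $2$, every such binary codeword describes a sum. The last theorem limits what any field can gain.

\begin{theorem}\label{thm:all}
Let $\epsilon=(K-M)/(K-1)$. There is an absolute constant $c$ such that, over every finite field,
\begin{equation}\label{theta}
R_Z^*\ge1+\theta\,\frac{D}{\epsilon},\qquad
\theta=\max\Big\{\frac12,\ 1-\frac{3}{\ln(1/\epsilon)},\ 1-\frac{c}{\sqrt{\ln p}}\Big\}.
\end{equation}
The constant $1/2$ cannot be increased. If $D$ divides $K-M$, then $R_Z^*\le\kappa^*\le2+D/\epsilon$.
\end{theorem}

Unlike (\ref{sandwich}), this bound remains useful when the field is fixed and the key rate grows.

\section{Proof of Theorem \ref{thm:region}}
\subsection{Converse}
Fix a scheme and let $\cA=\bigcup_{\cU}\cV(\cU)$. Dropping as many users of $\cA$ as allowed must leave $M$ of them, so $|\cA|\ge M+D$. Write $\one_{\cV}$ for the indicator vector of $\cV$ and $e_k=\one_{\{k\}}$. For $k\in\cA$, put
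\[
\cF_k=\{e_k\}\cup\{\one_{\cV(\cU)}:k\in\cU\}.
\]
These vectors have the same rank over $\mathbb{F}_q$ as over $\mathbb{F}_p$, which we denote by $\operatorname{rank}_p\cF_k$.

\begin{lemma}\label{lem:info}
$R_X\ge1$, $R_Y\ge1$, $R_{Z_\Sigma}\ge|\cA|$, and $R_Z\ge\operatorname{rank}_p\cF_k$ for every $k\in\cA$.
\end{lemma}
\begin{proof}
Let $j\in\cV(\cU)$ and $k\in\cU\setminus\{j\}$. From $X_j$, all keys and all inputs other than $W_j$, one can compute $Y_k^{\cU}$, then the sum by (\ref{corr}), and then $W_j$. Given $Z_j$, the pair $(W_j,X_j)$ is independent of the other keys and inputs. Hence
\begin{equation}\label{own}
H(W_j\mid X_j,Z_j)=0,\qquad j\in\cA .
\end{equation}
Since $H(W_j\mid Z_j)=L$, we get $L_X\ge L$. The sum has entropy $L$ given $(W_k,Z_k)$, so (\ref{corr}) gives $L_Y\ge L$.

Suppose that $X$ and a variable $Z$ determine $m$ linearly independent combinations $W'$ of the inputs. By (\ref{server}),
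\[
H(Z)\ge I(W';Z\mid X)=H(W'\mid X)=mL .
\]
By (\ref{own}), this applies to $Z_\Sigma$ with $m=|\cA|$. For $k\in\cA$, the pair $(X,Z_k)$ determines $W_k$ and every reply to User $k$, hence all combinations in $\cF_k$. So it also applies to $Z_k$ with $m=\operatorname{rank}_p\cF_k$.
\end{proof}

For $w<n$, call a set of vectors in $\{0,1\}^n$ an \emph{$(n,w,D)$-family} if each member has at most $w$ zeros, and for every set of at most $D$ coordinates some member vanishes on that set. No member is zero, so $D\le w$. We regard the members as the rows of a matrix. Three observations will be used repeatedly.

\begin{enumerate}
\item[(F1)] Over any field, the rank $m$ exceeds $D$. Otherwise some member would vanish on a basis of the columns, and would be zero.
\item[(F2)] Take $s<D$ independent columns, and suppose that every member vanishing on them vanishes on a set $A$. These members, with $A$ deleted, form an $(n-|A|,w-|A|,D-s)$-family of rank at most $m-s$.
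\item[(F3)] Let $J\subseteq\cA$ and $|J|<M$. The vectors $\one_{\cV(\cU)}$ with $\cU\supseteq J$, restricted to $\cA\setminus J$, form an $(|\cA|-|J|,|\cA|-M,D)$-family. The same holds with $[K]$ in place of $\cA$.
\end{enumerate}

The central step is a rank bound over the reals. We use Tverberg's theorem \cite{tverberg}: any $g(d+1)+1$ points of $\mathbb{R}^d$, not necessarily distinct, can be split into $g+1$ parts whose convex hulls have a common point.

\begin{lemma}\label{lem:real}
The real rank $m$ of an $(n,w,D)$-family satisfies
\[
m\ge D+\Big\lceil\frac{n-w}{\lfloor w/D\rfloor}\Big\rceil\ge\frac{Dn}{w}.
\]
\end{lemma}
\begin{proof}
The second inequality is immediate. Put $g=\lfloor w/D\rfloor$. We prove $n-w\le g(m-D)$ by induction on $n$. If $n\le gm$, this follows from $w\ge gD$. If a column is zero, delete it by (F2) with $s=0$ and apply induction.

Assume now that $n>gm$ and that the columns $a_1,\dots,a_n$ are nonzero. Scaled so that the entries of each add to $1$, they lie in an affine space of dimension $m-1$. Tverberg's theorem gives disjoint nonempty sets $A_0,\dots,A_g$ and weights $\lambda_i>0$ such that $\sum_{i\in A_j}\lambda_ia_i$ does not depend on $j$. By Carath\'eodory's theorem, the columns within each $A_j$ may be taken linearly independent. Every member $v$ then satisfies
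\begin{equation}\label{tv}
\sum_{i\in A_0}\lambda_iv_i=\sum_{i\in A_1}\lambda_iv_i=\dots=\sum_{i\in A_g}\lambda_iv_i .
\end{equation}

Suppose that every $|A_j|\ge D$. Let $t_j$ be the total weight of $A_j$ after its $D$ heaviest elements are removed. Choose $j$ with $t_j$ smallest, and a member $v$ vanishing on those $D$ elements of $A_j$. The common value in (\ref{tv}) is at most $t_j$. If $v$ had fewer than $D$ zeros in some $A_l$, that value would exceed $t_l\ge t_j$. Thus $v$ has at least $(g+1)D>w$ zeros, a contradiction.

So the smallest part has size $s<D$. By (\ref{tv}) and nonnegativity, a member vanishing on it vanishes on $A=\bigcup_jA_j$. Apply (F2). As $|A|\ge(g+1)s$, we have $w-|A|<(g+1)(D-s)$, so the new value of $\lfloor w/D\rfloor$ is at most $g$. Induction gives $n-w\le g\big((m-s)-(D-s)\big)=g(m-D)$.
\end{proof}

\begin{lemma}\label{lem:user}
Let $g=\lfloor(|\cA|-M)/D\rfloor$. Some $\cF_k$ has real rank at least $\kappa(g)$.
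\end{lemma}
\begin{proof}
Let $C_k\subseteq\mathbb{R}^{\cA}$ be the span of $\cF_k$, and let $G=D+\lceil M/g\rceil$. Lemma~\ref{lem:real} and (F3) with $J=\{k\}$ give
\[
\dim C_k\ge1+D+\lceil(M-1)/g\rceil .
\]
This suffices unless $g\ge2$ and $M=ag+1$ for an integer $a\ge1$. In that case the right side is $G$. Suppose that $\dim C_k=G$ for all $k\in\cA$.

For $k\ne l$, use (F3) with $J=\{k,l\}$. The restriction of $C_k\cap C_l$ to $\cA\setminus J$ has dimension at least $D+\lceil(M-2)/g\rceil=G-1$. Since $e_k,e_l\in C_k+C_l$, it follows that $\dim(C_k+C_l)\ge G+1$. Hence $\dim(C_k+C_l)=G+1$ and $\dim(C_k\cap C_l)=G-1$.

Fix $k\neq l$ and put $C=C_k\cap C_l$. Since $|\cA|\ge M+2D>D+a+2=G+1$, some $e_j$ lies outside $C_k+C_l$. Then $C_j\cap(C_k+C_l)$ has dimension at most $G-1$. It therefore equals both $C_j\cap C_k$ and $C_j\cap C_l$, and so equals $C$. Modulo $C$, the spaces $C_j,C_k,C_l$ are independent lines, so their three pairwise sums intersect in $C$. Any other $C_i$ thus fails to lie in one of these sums, and contains $C$ by the same argument.

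Consequently any two of the spaces $C_i$ meet exactly in $C$. Each $\one_{\cV(\cU)}$ belongs to two of them, because $|\cV(\cU)|\ge2$. So these vectors have rank at most $G-1$, contradicting Lemma~\ref{lem:real} and (F3) with $J=\emptyset$.
\end{proof}

It remains to pass to characteristic $p$. A nonsingular real $\kappa\times\kappa$ matrix with entries in $\{0,1\}$ has determinant at most $\kappa^{\kappa/2}$ in absolute value, by Hadamard's inequality. If its rank modulo $p$ is $\kappa-j$, then $p^j$ divides the determinant, by the Smith normal form. Therefore
\begin{equation}\label{lift}
j\le\lfloor(\kappa/2)\log_p\kappa\rfloor .
\end{equation}
The $g$ of Lemma~\ref{lem:user} satisfies $1\le g\le g^*$, $|\cA|\ge M+gD$ and $\kappa^*\le\kappa(g)\le M+D$. If $p>(M+D)^{(M+D)/2}$, apply (\ref{lift}) to a nonzero minor of order $\kappa(g)$. Then $j=0$, and Lemma~\ref{lem:info} gives the converse to (\ref{region}). For general $p$, a nonzero minor of order $\kappa^*$ gives the lower bound in (\ref{sandwich}).

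\subsection{Achievability}\label{sec:ach}
Consider any selection rule. Let $b_1,\dots,b_m$ be a basis, over $\mathbb{F}_q$, of the span of the vectors $\one_{\cV(\cU)}$. Take $L=1$ and independent uniform masks $N_k$, $k\in\cA$. For $k\notin\cA$, put $N_k=0$ and $X_k=0$. With $N=(N_k)_{k\in[K]}$, set
\begin{align*}
Z_\Sigma&=(N_k)_{k\in\cA}, & Z_k&=(N_k,\ b_1\cdot N,\dots,b_m\cdot N),\\
X_k&=W_k+N_k\quad(k\in\cA), & Y_k^{\cU}&=\sum_{u\in\cV(\cU)}X_u .
\end{align*}
Each key determines $\sum_{u\in\cV(\cU)}N_u$. Given the key, the reply and the desired sum therefore determine each other, which proves (\ref{corr}) and (\ref{user}). The distribution of $X$ is the same for every value of $W$, which proves (\ref{server}). The rates are $(1,1,m+1,|\cA|)$. Giving every user all masks instead yields $R_Z=|\cA|$.

For $1\le g\le g^*$, split the first $M+gD$ users into $D+\lceil M/g\rceil$ groups of size at most $g$. Let $\cV(\cU)$ be the union of the groups contained in $\cU$. At most $gD$ inputs are lost, so $|\cV(\cU)|\ge M$. Also $|\cA|=M+gD$ and $m\le D+\lceil M/g\rceil$. The first choice of keys gives $R_Z\le\kappa(g)$ for $g\ge2$, and the second does so for $g=1$. \hfill$\square$

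\medskip
\emph{Remark:} The same grouping, padded with zero columns, shows that the first bound of Lemma~\ref{lem:real} is attained for all $D\le w<n$.

\section{Proof of Theorem \ref{thm:binary}}
\subsection{Converse}
Take $k\in\cA$. By Lemma~\ref{lem:info} and (F3) with $J=\{k\}$, every scheme yields a $(K-1,K-M,D)$-family whose rank $m$ over $\mathbb{F}_p$ satisfies
\begin{equation}\label{reduce}
R_Z\ge1+m .
\end{equation}
By (F1), $R_Z\ge D+2$.

Let $p=2$ and $R_Z^*=D+2$. A scheme with $R_Z<D+3$ has $m=D+1$, so its family spans a binary code of length $K-1$ and dimension $D+1$. Let $v$ be a nonzero codeword of minimum weight. It is the only nonzero codeword vanishing on its zero set, so the columns in that set have rank $D$. Choose $D$ independent ones. Some member of the family vanishes on them, and that member must be $v$. Hence $v$ has weight at least $M-1$. As $M$ is even, appending a parity bit gives length $K$ and distance at least $M$.

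\subsection{Achievability}
Given the code, choose for each $\cU$ a nonzero codeword that vanishes on the at most $D$ dropped users, and let $\cV(\cU)$ be its support. Then $|\cV(\cU)|\ge M$. The indicator vectors have rank at most $D+1$ in characteristic $2$, so Section~\ref{sec:ach} gives $R_Z\le D+2$. \hfill$\square$

\section{Proof of Theorem \ref{thm:all}}
\subsection{Converse}
Consider an $(n,w,D)$-family of rank $m$ over $\mathbb{F}_p$, and put $\epsilon=w/n$. By (\ref{reduce}), it suffices to prove $m\ge\theta D/\epsilon$. We treat the three terms of $\theta$ in turn.

The first two rest on an entropy estimate. Restricting to a dense set of columns before counting codewords is an idea found in the code sparsification work of Khanna, Putterman and Sudan \cite{kps}. Let $r(E)$ be the rank over $\mathbb{F}_p$ of the columns in $E\subseteq[n]$.

\begin{lemma}\label{lem:entropy}
Let $b>0$, and let $E$ maximize $|E|-b\,r(E)$. If $|E|\ge2w$ and $\beta=w/|E|$, then
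\[
D\le\frac wb\,\min\Big\{2,\ 1+\frac1{\ln(1/\beta)}\Big\}.
\]
\end{lemma}
\begin{proof}
In this proof entropy is in nats, and $h$ is the binary entropy function. Draw a uniform $D$-subset $S$ of $E$, and let $v=v(S)$ be a member vanishing on $S$. Each value of the restriction $v_E$ has probability at most $\binom wD/\binom{|E|}D\le\beta^D$. Hence $H(v_E)\ge D\ln(1/\beta)$.

Choose a basis $B$ of the columns in $E$ greedily, in increasing order of $H(v_i)$. For $E_t=\{i\in E:H(v_i)\le t\}$, the maximality of $E$ gives
\[
|B\setminus E_t|=r(E)-r(E_t)\le|E\setminus E_t|/b .
\]
Integrate over $t\ge0$. Since $v_B$ determines $v_E$,
\[
D\ln(1/\beta)\le\sum_{i\in B}H(v_i)\le\frac1b\sum_{i\in E}H(v_i)\le\frac{|E|}{b}\,h(\beta).
\]
The last step holds because $v$ has at most $w$ zeros, and $h$ is concave and increases on $[0,1/2]$. Finally, $(1-\beta)\ln\frac1{1-\beta}\le\min\{\beta\ln\frac1\beta,\beta\}$ for $\beta\le1/2$.
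\end{proof}

\emph{Proof of $m\ge D/(2\epsilon)$:} Put $b=n/m$. We prove $w\ge bD/2$ by induction on $n$. The function $|E|-b\,r(E)$ vanishes at both $\emptyset$ and $[n]$, so it has a nonempty maximizer $E$, and $|E|\ge bs$ for $s=r(E)$. If $s\ge D$, then either $w>|E|/2\ge bD/2$, or Lemma~\ref{lem:entropy} gives the claim. If $s<D$, apply (F2) to a basis of $E$. Induction gives
\[
w\ge|E|+\frac{(D-s)(n-|E|)}{2(m-s)}\ge bs+\frac{(D-s)b}{2}\ge\frac{bD}2 .
\]
Here we replaced $|E|$ by $bs$, which is allowed because $m>D$ makes the expression increasing in $|E|$.

\medskip
\emph{Proof of $m\ge(1-3/\ell)D/\epsilon$, where $\ell=\ln(1/\epsilon)$:} We may assume $\ell>3$. Take $b=(1-1/\ell)n/m$. A maximizer has $|E|\ge n-bm=n/\ell$, so $\beta\le\epsilon\ell\le\sqrt\epsilon<1/2$. Lemma~\ref{lem:entropy} gives $D\le\epsilon m(1+2/\ell)/(1-1/\ell)$, which implies the claim.

\medskip
\emph{Proof of $m\ge(1-c/\sqrt{\ln p})D/\epsilon$:} For fixed $p$, the real rank of a $0$--$1$ matrix can be far larger than its rank modulo $p$. We show instead that the family lies near a few translates of a real subspace of dimension about $m$, and then bound the dimension of such a subspace from below. For vectors, $|\cdot|$ denotes the Euclidean norm. We use two known results.

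\begin{enumerate}
\item[(P1)] \emph{Regular ellipsoids} (Pisier \cite[Theorem 7.13 and Corollary 7.15]{pisier}, with exponent $1$, applied in the span of $\cB$). There is an absolute constant $c_0\ge1$ with the following property. For every origin-symmetric compact convex set $\cB\subset\mathbb{R}^n$ there is a centered, possibly degenerate, ellipsoid $\cE$ such that for each integer $0\le\nu<n$ and $t=c_0n/(\nu+1)$, the set $\cB$ is covered by $2^\nu$ translates of $t\cE$, and $\cE\subseteq t\cB+F$ for a subspace $F$ of dimension at most $\nu$.
\item[(P2)] \emph{Concentration of volume sampling.} Let $Q$ be a positive definite $n\times n$ matrix. Draw a $D$-set $S$ with probability proportional to the principal minor $\det Q_S$. This law is strongly Rayleigh (\cite{bbl}; see \cite[Section 1.1]{aor}). By Pemantle and Peres \cite[Proposition 2.2 and Theorem 3.1]{pp}, every $f$ that is $1$-Lipschitz in Hamming distance therefore satisfies $\Pr(f\le\E f-a)\le e^{-a^2/(8D)}$ for $a\ge0$.
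\end{enumerate}

Let $c_1$ be a large absolute constant and $\delta=\sqrt{c_1/\ln p}$. We prove $m\ge(1-16\delta)D/\epsilon$, so that $c=16\sqrt{c_1}$ works. We may assume $\delta<1/16$ and $m<D/\epsilon$. By the preceding bound, we may assume $\epsilon\ge e^{-1/\delta}$. We may also assume $D/\epsilon\ge1/\delta$. Otherwise Lemma~\ref{lem:real} supplies a nonzero real minor of order $\lceil D/\epsilon\rceil\le2/\delta$, which stays nonzero modulo $p$ by (\ref{lift}). Put $\alpha=\delta\epsilon$, and note that $\ln(1/\alpha)\le2/\delta$.

\medskip
\emph{Step 1: Sampling columns.} A member is determined by its entries in a column basis, so there are at most $2^m\le e^{D/\alpha}$ members. Sample $\lceil D/\alpha^3\rceil$ columns independently and uniformly. By Hoeffding's inequality, the fraction of zeros of a given member in the sample exceeds $\epsilon+\alpha$ with probability at most $e^{-2D/\alpha}$. Fix a sample in which this happens for no member.

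From now on let $n=\lceil D/\alpha^3\rceil$, and let $\cZ\subseteq\{0,1\}^n$ consist of the complements $z=\one-v$ of the sampled rows. Then $\cZ$ has rank at most $m+1$ over $\mathbb{F}_p$, each $z\in\cZ$ has $|z|^2\le(1+\delta)\epsilon n$, and every $D$-set is contained in the support of some $z\in\cZ$.

\medskip
\emph{Step 2: Finding a real subspace.} Put $\nu=\lfloor\alpha^6D\rfloor$ and $\rho^2=\alpha^3D$. Apply (P1) to $\cB=\operatorname{conv}(\cZ\cup-\cZ)$, and note that $t\le2c_0\alpha^{-9}$. Let $C_0$ be the span of the semi-axes of $\cE$ longer than $\rho/t$. Every point of $t\cE$ is within $\rho$ of $C_0$. So each $z\in\cZ$ is within $\rho$ of one of $2^\nu$ translates of $C_0$.

Let $C_1=C_0\cap F^\perp$, so that $\dim C_0\le\dim C_1+\nu$. For nonzero $x\in C_1$, the point $\rho x/(t|x|)$ lies in $\cE\subseteq t\cB+F$. Hence some $z\in\cZ\cup-\cZ$ has
\[
\langle x,z\rangle\ge\gamma\sqrt n\,|x|,\qquad \gamma=\frac{\rho}{t^2\sqrt n}\ge\frac{\alpha^{21}}{6c_0^2}.
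\]
Let $\Pi$ be the orthogonal projection onto $C_1$. If $|x|\ge\sqrt n/\gamma$, this $z$ satisfies
\[
|x-\Pi z|^2\le|x|^2-2\gamma\sqrt n\,|x|+n\le\big(|x|-\gamma\sqrt n/2\big)^2 .
\]
Put $s=(p-1)/2$ and iterate, as in the perceptron argument. Every $x\in C_1$ with $|x|\le s\gamma\sqrt n/2$ is within $\sqrt n/\gamma$ of the projection of a signed sum of at most $s$ elements of $\cZ$, with repetition allowed. Such sums have integer entries in $[-s,s]$, so distinct sums remain distinct modulo $p$. There are therefore at most $p^{m+1}$ of them. Comparing volumes in $C_1$ gives
\[
(s\gamma^2/2)^{\dim C_1}\le p^{m+1}.
\]
Now $\ln(s\gamma^2/2)\ge\ln p-O(1/\delta)$, with an absolute implied constant. Since $\ln p=c_1/\delta^2$, this is at least $(\ln p)/(1+\delta)$ when $c_1$ is large. Thus $\dim C_1\le(1+\delta)(m+1)$.

Enlarge $C_0$ to a subspace $C$ by adding $\one$, and further directions if needed to reach dimension $D$. As $m>D$, its dimension $d$ satisfies
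\begin{equation}\label{dupper}
D\le d\le(1+\delta)(m+1)+\nu+1\le m+5\delta D/\epsilon .
\end{equation}
The last step uses that each of $\delta m$, $\nu$ and $1$ is at most $\delta D/\epsilon$.

\medskip
\emph{Step 3: Choosing the dropouts.} Let $P$ be the orthogonal projection onto $C$. Put $\mu=\delta^2D/n$ and $Q=P+\mu I$, and draw $S$ as in (P2). Split $\cZ$ into at most $2^\nu$ classes, each within $\rho$ of one translate of $C$. For some class, with probability at least $2^{-\nu}$ the class contains a vector whose support includes $S$. Write its translate as $x+C$ with $x\perp C$.

Let $f(S)$ be the least number of zeros in $S$ of a vector in this class. Then $f$ is $1$-Lipschitz and $\Pr(f=0)\ge2^{-\nu}$. By (P2), $\E f\le3\sqrt{D\nu}\le3\alpha^3D$.

Put $u=\one-x$, and let $z$ attain $f(S)$. From $u=Pz+(z-Pz-x)+(\one-z)$, we get $u_S=(Pz)_S+y$ with $|y|^2\le2\rho^2+2f(S)$. For any vector $a$ supported on $S$, the Cauchy--Schwarz inequality gives
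\[
\langle a,u\rangle^2=\big(\langle Pa,z\rangle+\langle a_S,y\rangle\big)^2\le(a^{\top}Qa)\big(|z|^2+|y|^2/\mu\big).
\]
Choose $a_S=Q_S^{-1}u_S$ and average over $S$. This yields
\begin{equation}\label{qupper}
\E\big[u_S^{\top}Q_S^{-1}u_S\big]\le(1+\delta)\epsilon n+8\alpha^3D/\mu\le(1+9\delta)\epsilon n .
\end{equation}

On the other hand, the matrix determinant lemma gives
\[
1+\E\big[u_S^{\top}Q_S^{-1}u_S\big]=\frac{\sum_{|S|=D}\det(Q+uu^{\top})_S}{\sum_{|S|=D}\det Q_S}.
\]
Both sums are invariant under orthogonal changes of basis, so the expectation may be computed in an eigenbasis of $Q$. There are $d$ eigenvalues $1+\mu$, belonging to $C$, and $n-d$ eigenvalues $\mu$. Let $T$ be the number of sampled indices of the second kind. The probability of $T=j$ is proportional to $\binom d{D-j}\binom{n-d}j(\frac{\mu}{1+\mu})^j$. Since $d\ge D$, for $j\ge1$ we have
\[
j^2\Pr(T=j)\le\mu nD\,\Pr(T=j-1).
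\]
Summing gives $\E T^2\le\delta^2D^2$, so $\E T\le\delta D$. By symmetry, each index of the first kind is sampled with probability at least $(1-\delta)D/d$. As $Pu=\one$ and $\mu\le\delta$,
\begin{equation}\label{qlower}
\E\big[u_S^{\top}Q_S^{-1}u_S\big]\ge\frac{(1-\delta)D}{d}\cdot\frac{n}{1+\delta}.
\end{equation}
Together, (\ref{qupper}) and (\ref{qlower}) give $d\ge(1-11\delta)D/\epsilon$. By (\ref{dupper}), $m\ge(1-16\delta)D/\epsilon$, as claimed.

\subsection{Achievability}
If $K-M=gD$, then
\[
\kappa^*\le1+\lceil K/g\rceil\le2+(K-1)/g=2+D/\epsilon .
\]
For the sharpness of $1/2$, take $p=2$, $K=2^{D+1}-1$ and $M=2^D$, so that $\epsilon=1/2$. The simplex code and Theorem~\ref{thm:binary} give $R_Z^*=D+2$. Hence $(R_Z^*-1)\epsilon/D=(D+1)/(2D)$, which tends to $1/2$. \hfill$\square$

\section{Discussion}
Allowing an oblivious server to leave out a fraction $\epsilon$ of the inputs changes the order of the optimal key rate from $K$ to $D/\epsilon$. We close with one consequence and two questions that remain open.

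\medskip
\textbf{Colluding Users:} In \cite{sun}, once dropouts are allowed, the server and a single user can recover every input. In the scheme of Section~\ref{sec:ach} with the first choice of keys, the view of the server and a set $\mathcal{T}$ of users is equivalent to $X$, $(W_k)_{k\in\mathcal{T}}$ and $(b_i\cdot W)_{i\le m}$. Since $X$ is independent of $W$, grouping reveals at most the group sums beyond the coalition's own inputs. Conversely, the proof of Lemma~\ref{lem:info} shows that the server and any $k\in\cA$ learn $\operatorname{rank}_p\cF_k-1\ge\theta D/\epsilon$ independent combinations of the other inputs, in every scheme.

\medskip
\textbf{Small Characteristic:} We have not determined $R_Z^*$ exactly for all parameters over a fixed field. By Theorem~\ref{thm:binary}, doing so for $p=2$ would determine the best parameters of binary linear codes. A more accessible question is whether the term $D/\epsilon$ in Theorem~\ref{thm:all} can be replaced by $\kappa^*-1$ as $p\to\infty$. The two differ noticeably when $(K-M)/D$ is small and is not an integer.

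\medskip
\textbf{Random Dropouts:} Our converses choose the dropped users adversarially. If users drop independently and only the expected number of summed inputs is constrained, the optimal tradeoff is not settled by these arguments.

\end{document}
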